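# Greedy Trees With Small Leaves Capture All of the Grouping Loss: Consistency of Unmodified CART for Every Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

The grouping loss of a black-box classifier can be bounded from below by fitting a regression tree to its residuals. Whether the bound becomes tight depends on greedy splitting, whose consistency has been established only under structural assumptions or after changing the algorithm. We prove that neither is needed. Let the features have any density, and let the response be bounded and either discrete or conditionally continuous. Then the approximation error of the unmodified CART tree, grown to any fixed minimum leaf size, tends to zero. The regression function may be any measurable function. It follows that honest greedy trees estimate the entire grouping loss, and that CART with cost-complexity pruning and a validation sample is consistent. In particular, it is Bayes consistent for every binary classification problem with a density. The condition on the leaves is sharp: for every unbounded sequence of minimum leaf sizes, there is a problem on which the tree misses almost all of the grouping loss.

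## 1 Introduction: is the bound tight for the tree that is actually grown?

A calibrated classifier can err in opposite directions on different subgroups. The grouping loss measures this part of the epistemic error (Kull & Flach, 2015; Perez-Lebel et al., 2023). Melo et al. (2026) estimate it by growing a tree on calibrated residuals and measuring, on fresh data, the signal in each leaf. The result is a lower bound. A small value is reassuring only if the tree finds the signal that is there.

Their consistency argument uses $o(\sqrt n)$ leaves of growing size, balanced cuts, and a positive chance of cutting each feature at each node. Their experiments use ordinary greedy trees with unlimited depth and a minimum of 15 samples per leaf, which enforce none of these conditions.

Behind this mismatch is an old question about CART (Breiman et al., 1984). If the residual is an exclusive-or of two features, no single cut improves the population fit. An arbitrarily weak signal in a third feature can then attract every cut. Existing theory excludes such problems or forces the tree to explore.

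We show that sampling noise provides enough exploration, provided the tree is allowed to reach nodes of bounded size. The contributions are:

- **Consistency of greedy partitions.** The approximation error of CART vanishes for every density, with no additivity, smoothness or impurity-decrease condition (Theorem 1).
- **Tight audits and consistent predictions.** The honest-tree estimator recovers the whole grouping loss (Proposition 1). Pruned CART recovers the regression function, and hence the pointwise excess decision risk (Proposition 2).
- **A sharp rule for the leaf size.** In dimension at least three, a sequence of minimum leaf sizes works for all these distributions if and only if it is bounded (Proposition 3).

## 2 Background and related work

**Notations** Let $(X_i,R_i)_{i\le n}$ be i.i.d. copies of $(X,R)\in\mathbb R^d\times[-1,1]$, with law $P$ and $r(x)=\mathbb E[R\mid X=x]$. The dimension $d$ is fixed, and $\|\cdot\|$ is the $L_2(P)$ norm. For an axis-parallel box $B$, we write $P(B)$ for its probability, $|B|$ for its number of sample points and $\bar R_B$ for their mean response.

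### 2.1 Grouping loss

Let $Y$ be a binary label, $f^*(X)=\mathbb P[Y=1\mid X]$, and $c\circ f$ a calibrated confidence score. As in the theory of Melo et al. (2026), $c\circ f$ is treated as fixed. With $R=Y-c\circ f(X)$, the grouping loss is $\mathrm{GL}=\|r\|^2$.

Let $r_{\mathcal L}$ be the conditional mean of $r$ on the regions of a partition $\mathcal L$. The partition captures $\mathrm{GL}_{lb}(\mathcal L)=\|r_{\mathcal L}\|^2$ and misses

$$\operatorname{gap}(\mathcal L)=\mathrm{GL}-\mathrm{GL}_{lb}(\mathcal L)=\|r-r_{\mathcal L}\|^2 .$$

Given an independent evaluation sample of size $n'$, their estimator is

$$\widehat{\mathrm{GL}}=\sum_g\frac{n_g}{n'}\Big(\hat r_g^{\,2}-\frac{\hat v_g}{n_g}\Big),\tag{1}$$

where $n_g$, $\hat r_g$ and $\hat v_g$ are the count, mean and unbiased variance of the residuals in region $g$.

### 2.2 Greedy trees

A cut of a node $V$ along one coordinate produces children $A$ and $A'$. It is *admissible* if both have at least $k$ points. Its *score* is

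$$s=\Big|\sum_{X_i\in A}(R_i-\bar R_V)\Big|\sqrt{\frac{|V|}{|A|\,|A'|}},\tag{2}$$

so that $s^2$ is the decrease in the sum of squared errors. For a binary response this is the Gini criterion.

**Definition 1** (CART tree). *The tree $\mathcal T$ splits each node by an admissible cut of largest score, and stops when no admissible cut has positive score. Ties are broken by a fixed order on the pairs (coordinate, size of the left child). The threshold may lie anywhere between the two sample values it separates. The tree $\mathcal T_N$ is obtained from $\mathcal T$ by not splitting nodes with at most $N$ points.*

Thus $\mathcal T_1=\mathcal T$. The score of a node is the score of its cut. We identify a tree with its partition and write $\#\mathcal T$ for its number of leaves.

### 2.3 Related work

**Trees with forced exploration** General consistency theorems assume that cells shrink, or constrain the cuts so that they do (Gordon & Olshen, 1984; Nobel, 1996; Meinshausen, 2006; Wager & Athey, 2018; Bladt & Lemvig, 2026). Bourel (2026) notes the lack of a general theorem for the original algorithm.

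**Greedy trees under structural assumptions** Greedy splitting is consistent for additive models (Scornet et al., 2015; Klusowski & Tian, 2024) and under a sufficient impurity decrease condition (Chi et al., 2022; Mazumder & Wang, 2023). Both exclude the exclusive-or. Xu et al. (2026) compare stopping rules in terms of spatial adaptation. Gey & Nédélec (2005) compare the pruned tree with the best subtree, which leaves open whether a good subtree exists.

**Failures of greediness** Biau et al. (2008) describe a greedy population tree that is drawn away from a checkerboard forever. Proposition 3 adapts their decoy idea. On noise, CART tends to cut near the boundary of a node (Breiman et al., 1984; Cattaneo et al., 2022), and most of our proof is spent controlling such cuts. Lemma 5 is inspired by the slow points of Brownian motion (Kahane, 1985).

## 3 Consistency of greedy partitions

**Assumption 1.** *The law of $(X,R)$ has a density $p$ with respect to the product of Lebesgue measure and the law of $R$.*

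This holds whenever $X$ has a density and $R$ either takes countably many values or has a conditional density given $X$. The density of $X$ may vanish or be unbounded. Discrete responses may be noiseless.

### 3.1 The approximation error vanishes

**Theorem 1** (Consistency of the greedy partition, A.5). *Fix $k\ge1$. Under Assumption 1:*

1. *For every fixed $N\geq1$, $\mathbb E[\operatorname{gap}(\mathcal T_N)]\to0$ as $n\to\infty$. In particular, $\mathbb E[\operatorname{gap}(\mathcal T)]\to0$.*
2. $\lim_{N\to\infty}\limsup_{n\to\infty}\mathbb E[\#\mathcal T_N]/n=0$.

The proof follows a typical sample point through nodes whose size is large but does not grow with $n$. It has three parts.

- The point does not fall from a huge node directly into a small one, so it visits many scales (Lemma 4).
- At most of these scales, it is cut off along a coordinate that is already too narrow to carry signal. Noise cannot keep the scores high throughout a long sequence of such cuts. The point therefore meets nodes whose score is bounded by a constant (Lemma 5).
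- At such a node, a cut across a side that is still long has a fixed chance of scoring higher, by fluctuation alone (Lemma 6).

So every side becomes short, unless the response is already nearly constant in the node.

### 3.2 Grouping loss estimator

With small leaves, some evaluation points are alone in their leaf, and $\hat v_g$ is undefined. List these points in the left-to-right order of the leaves. Treat consecutive pairs as regions in (1), dropping at most one point.

**Proposition 1** (The audit is tight, A.6). *Fix $k\geq 1$ and suppose $\liminf n'/n>0$. Under Assumption 1, the estimator (1) on $\mathcal T$ satisfies $\mathbb E|\widehat{\mathrm{GL}}-\mathrm{GL}|\to0$. If the lone points are given a contribution of zero instead, the estimate changes by at most their observed fraction.*

### 3.3 Pruned CART and pointwise excess risk

For $\alpha>0$, cost-complexity pruning takes the smallest subtree of $\mathcal T$ that minimizes the training sum of squares plus $\alpha$ times the number of leaves. These subtrees are nested (Breiman et al., 1984), so there are at most $n$ of them. Each predicts by its training means. Let $\hat r$ be the one with least squared error on an independent validation sample of size $n'$.

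**Proposition 2** (CART is consistent, A.7). *Fix $k\geq 1$ and suppose $n'/\log n\to\infty$. Under Assumption 1, $\mathbb E\|\hat r-r\|^2\to0$.*

Taking $R=Y$, the classifier $\mathbf 1_{\hat r\ge1/2}$ is Bayes consistent for every binary problem in which $X$ has a density.

Taking $R=Y-c\circ f(X)$ gives consistent deferral scores. The excess risk of a decision at $x$ is $\Lambda_\Delta|f^*(x)-t^*|$ if the decision differs from the optimal one and zero otherwise, where $\Lambda_\Delta$ and $t^*$ are fixed by the costs. Replacing $f^*$ by $c\circ f+\hat r$ changes this quantity by at most $|\Lambda_\Delta|\,|\hat r(x)-r(x)|$ (Melo et al., 2026, Proposition 6). The resulting estimator therefore converges in $L_2$.

### 3.4 The minimum leaf size must stay bounded

**Proposition 3** (Growing leaves hide grouping loss, A.8). *Let the minimum leaf size $k_n$ be unbounded, and let $\varepsilon\in(0,1)$. There is a binary problem with $X$ uniform on $[0,1]^3$ for which the score $f\equiv1/2$ is calibrated, $\mathrm{GL}\ge1/16$, and*

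$$\liminf_{n\to\infty}\mathbb E[\mathrm{GL}_{lb}(\mathcal T)]\le\varepsilon\,\mathrm{GL}.$$

The construction extends to $d>3$ by adding independent uniform features.

### 3.5 The assumptions in practice

**Scores** If $X$ has a density, Assumption 1 covers every score with countably many values, such as a boosted tree or a rounded token probability. For an arbitrary score, add independent centered uniform noise of any fixed amplitude to the residuals used for fitting. This leaves $r$ unchanged and, after rescaling, ensures the assumption.

**Limits** The results are asymptotic and give no rate. They do not cover singular designs, which include mixtures of discrete and continuous features.

## 4 Conclusion: small leaves make greedy audits complete

Under Assumption 1, a greedy tree with a constant minimum leaf size eventually captures all of the grouping loss. The usual requirement that this minimum grow with the sample destroys the guarantee, however slow the growth. Variance should instead be controlled after the tree is grown, by debiasing for audits and by validated pruning for predictions.

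## Appendix A Proofs

### A.1 Conventions and tools

A smooth increasing change of each coordinate does not alter how the sample is split, so we take $X\in[0,1]^d$. The constants $C$ and those in $O(\cdot)$ depend only on $d$. "With high probability" (w.h.p.) refers to $n\to\infty$ with all other parameters fixed. A *tree* is any recursive partition by axis-parallel cuts. The *$j$-side* of a box is its interval in coordinate $j$.

If $\Sigma$ is the sum in (2) and $A$ is the smaller child, then

$$\max\Big(\frac{|\Sigma|}{\sqrt{|A|}},\frac{2|\Sigma|}{\sqrt{|V|}}\Big)\le s\le\frac{\sqrt2\,|\Sigma|}{\sqrt{|A|}}\le\sqrt{8|A|}.\tag{3}$$

Define

$$\operatorname{dev}(B)=\big||B|-nP(B)\big|+\Big|\sum_{X_i\in B}R_i-n\mathbb E[R\mathbf 1_B(X)]\Big|,\qquad \varphi(v)=\sup_{\operatorname{vol}(E)\le v}\mathbb P[X\in E].$$

Absolute continuity gives $\varphi(v)\to0$ as $v\to0$.

Given a dyadic grid, let $\bar p$ be the density obtained by averaging $p$ in $x$ over each grid cube, and let $\bar P$ be its law. By martingale convergence, $\eta=\|p-\bar p\|_1$ tends to zero with the mesh.

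A family of boxes is *separated* if its members lie in distinct leaves of some tree. Disjoint nodes of a tree are separated. Any $M$ separated boxes are among the leaves of a tree with at most $(2d+1)M$ leaves. To see this, keep the $M-1$ cuts that have boxes on both sides, then carve out each box with at most $2d$ cuts.

**Lemma 1** (Inner boxes). *Let $U\ge1$ be an integer. In each leaf of a tree with at most $M$ leaves, one can place a possibly empty inner box so that the following hold.*

*(a) The rest of the cube consists of fewer than $M$ separated strips, each of probability $1/U$.*

*(b) The trees with $\sum_{\text{leaves}}\log(1+UP(B))\le w$ produce at most $C^Me^{2w}$ distinct families of inner boxes.*

*Proof.* The inner box of the root is the cube. Suppose a node is cut along $j$ and has an inner box of probability $u/U$, with $u\ge1$ an integer. Slice that box along $j$, in a fixed way, into $u$ strips of probability $1/U$. For some strip, all earlier strips lie in the left child and all later ones in the right child. Discard that strip and give the two unions to the children. An empty inner box gives empty inner boxes to both children. This proves (a).

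The family is determined by the shape of the tree, the cut coordinates, the set of nodes with empty inner box, and the integers $u_B\le UP(B)$ at the leaves. The first three have at most $C^M$ values. Since $\sum_{u\ge0}(1+u)^{-2}<2$, at most $2^Me^{2w}$ integer sequences of a given length at most $M$ satisfy $\sum\log(1+u_B)\le w$. ∎

The *weight* of a tree at scale $m$ is $\sum_{\text{leaves}}\log(e+nP(B)/m)$.

**Lemma 2** (Uniform deviations). *Fix $m\ge1$ and $\kappa>0$, and let $K=\kappa n$. W.h.p., for every tree of weight at most $K$ at scale $m$, and every set $\mathcal B$ of its leaves with $\sum_{\mathcal B}nP(B)\le Km$,*

$$\sum_{B\in\mathcal B}\operatorname{dev}(B)\le CK\sqrt m .$$

*Proof.* Consider the functions $h=g(R)\sum_{\mathcal B}\pm\mathbf 1_B(X)$, with $g(R)=1$ or $g(R)=R$. They satisfy $|h|\le1$ and $\mathbb Eh^2<\sigma^2:=2Km/n$. The trees have at most $K$ leaves.

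For $t\in(0,1]$, apply Lemma 1 with $U=\lceil2n/(t^2m)\rceil$. Bracket $h$ by its exact value on the inner boxes and by $\pm1$ on the strips. These brackets have $L_2$ size at most $2\sqrt{K/U}\le t\sigma$. For $n\ge m$ we may take $w=K\log(3e/t^2)$, so the logarithm of their number is at most $CK\log(e/t)$. The bracketing integral $J=\int_0^\sigma\sqrt{\log N_{[\,]}(u)}\,du$ is thus at most $C\sigma\sqrt K$.

For a class with $|h|\le1$ and $\mathbb Eh^2<\sigma^2$, van der Vaart (1998, Lemma 19.36) gives

$$\mathbb E\sup_h\Big|\sum_i\big(h(X_i,R_i)-\mathbb Eh\big)\Big|\le C\big(\sqrt nJ+J^2/\sigma^2\big)\le CK\sqrt m .$$

By McDiarmid's inequality, the supremum exceeds its mean by $K$ with probability at most $e^{-\kappa^2n/2}$. ∎

Fix $N\ge1$. A tree with $O(n/N)$ leaves has weight $O(n/N)$ at scale $N$. Hence, w.h.p., every separated family of $O(n/N)$ boxes satisfies

$$\sum\operatorname{dev}(B)\le\frac{Cn}{\sqrt N},\qquad\sum|B|\le n\,\varphi\Big(\sum\operatorname{vol}B\Big)+\frac{Cn}{\sqrt N}.\tag{4}$$

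**Lemma 3** (Fair coins). *For every $Z$ there are $\psi>0$ and $v_0$ with the following property. If the $\xi_i$ are independent fair signs, and at least $v\ge v_0$ of the numbers $a_1,a_2,\dots$ satisfy $|a_i|\ge q>0$, then for every $a_0$,*

$$\mathbb P\Big[\big|a_0+\sum_i a_i\xi_i\big|>Zq\sqrt v\Big]\ge\psi .$$

*Proof.* By symmetry, take all $a_i\ge0$, with the large ones first. Write $\sum a_i\xi_i=q\sum_{i\le\lceil v\rceil}\xi_i+\Xi$, where $\Xi$ has nonnegative coefficients. The events $\{\sum_{i\le\lceil v\rceil}\xi_i>Z\sqrt v\}$ and $\{\Xi\ge0\}$ are increasing, so they are positively correlated by Harris's inequality. The first has probability bounded below by the central limit theorem. The second has probability at least $1/2$. ∎

**Pieces, runs and slabs.** The child with more sample points is *heavy* and the other is *light*, with ties resolved in a fixed way. Fix a scale $N<n$. Consider the maximal paths of $\mathcal T$ that follow heavy children and start at a node with more than $N$ points. The last nodes of size greater than $N$ on these paths are disjoint, so there are at most $n/N$ paths.

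A *piece* is a light child, with at most $N$ points, of a node on one of these paths. Every sample point lies in one piece or in the final leaf of a path.Group consecutive parents of pieces into *runs*. A run ends when its pieces total more than $N$ points, or when the next node is not the parent of a piece. There are at most $3n/N$ runs, and the pieces of each hold at most $2N$ points.

Write $D$ for the top node of a run and $D'$ for the heavy child of its last node. Then $D\setminus D'$ is the union of its pieces. The *left slab* of the run in coordinate $j$ is the part of $D$ to the left of $D'$ in that coordinate. For fixed $j$, the left slabs of all runs are separated: replace each run by the cut that detaches its slab, followed by cuts that carve out $D'$. Right slabs are symmetric.

### A.2 Points do not skip all scales

**Lemma 4.** *For all $N$ and $\delta>0$ there is $N'$ such that, w.h.p., at most $\delta n$ sample points lie in a light child with at most $N$ points whose parent has more than $N'$ points.*

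*Proof.* Assume $N\ge k$ and set $\varepsilon=\delta/(11dN)$. We choose, in this order, a large $h$, a large $Q$, a fine grid, a small $\theta$ and a large $N'$. Call the children in the statement *fragments*.

**Step 1: a fragment starts a slow sequence.** For a sequence $y_1,\dots,y_h$ with partial sums $S_t$, let $\Delta$ be the range of its first $16N$ terms. Call the sequence *slow* if $\Delta>0$ and

$$|S_{2t}-2S_t|\le10\Delta\sqrt{Nt}\qquad(N\le t\le h/2).$$

Suppose a fragment is cut from the left of $V$ along $j$. Let $y_1,\dots,y_h$ be the responses of the $h$ leftmost points of $V$, in order. Put $b=\max_{t\le N}|S_t-t\bar R_V|/\sqrt t$. The cut has positive and maximal score, so (3) gives $b>0$ and

$$|S_t-t\bar R_V|\le b\sqrt{2t}\qquad(N\le t\le h).$$

At $t=16N$, this puts $\bar R_V$ within $b/(2\sqrt N)$ of the mean of the first $16N$ terms. Hence $b\le\sqrt N\Delta+b/2$, that is, $b\le2\sqrt N\Delta$. Since $|S_{2t}-2S_t|\le5b\sqrt t$, the sequence is slow.

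**Step 2: for large $h$, every i.i.d. sequence is slow with probability at most $\varepsilon$.** Let $\pi=\varepsilon/(2(16N)^2)$, and choose $q\ge0$ with

$$\mathbb P[|y_1-y_2|>q]\le\pi\le\mathbb P[|y_1-y_2|\ge q].$$

Then $\mathbb P[\Delta>q]\le\varepsilon/2$, which settles the case $q=0$.

Otherwise, consider $t=4^l$ for successive large $l$. In the sum $S_{2t}-2S_t=\sum_{a\le t}(y_{t+a}-y_a)$, the terms with $a>t/2$ are i.i.d. and symmetric. They are independent of the other terms and of all variables used for smaller $l$. With probability at least $1/2$, at least $\pi t/4$ of them have absolute value at least $q$.

By Lemma 3, the sum therefore exceeds $10q\sqrt{Nt}$ in absolute value with conditional probability bounded below in terms of $\pi$ and $N$ only. Enough values of $l$ prove the claim, uniformly over the law of $y_1$.

**Step 3: most relevant runs remove little volume.** Use runs at scale $Q$. For $N'\ge Q\ge N$, every fragment is a piece. Call a run *fine* if $\operatorname{vol}(D\setminus D')\le\theta\operatorname{vol}D$. Set $\Lambda=4Q/\varepsilon$.

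At most $n/\Lambda$ runs have $\operatorname{vol}(D\setminus D')>\Lambda/n$, and their pieces hold at most $\varepsilon n/2$ points. Any other run that is not fine has $\operatorname{vol}D\le\Lambda/(\theta n)$. The maximal such tops with more than $N'$ points number at most $n/N'$ and have total volume at most $\Lambda/(\theta N')$. By (4), they hold at most $\varepsilon n/2$ points if $N'$ is large. It remains to count the fragments in fine runs.

**Step 4: counting slow sequences.** Fix a coordinate $j$ and, by symmetry, the left side. For a fine run with slab $S$, let $S^\circ\subseteq S$ have the $j$-side of $S$ and the other sides of $D'$. Its $j$-side has length at most $\theta$, and $\operatorname{vol}(S\setminus S^\circ)\le\theta\operatorname{vol}S$.

The boxes $S^\circ$ are leaves of a tree with $O(n/Q)$ leaves. Apply Lemma 1 with $U=n$. At most $\exp(Cn\log Q/Q)$ families of inner boxes can arise.

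Fix one such family. Call a sample point *slow* if it lies in an inner box whose $j$-side has length at most $\theta$, and its response and those of its $h-1$ successors along $j$ in that box form a slow sequence.

Under $\bar P$, the ordered responses in a box are i.i.d. whenever its $j$-side lies in one grid interval. The other boxes under consideration lie within $\theta$ of a grid hyperplane. So under $\bar P$ the expected number of slow points is at most $2\varepsilon n$, for small $\theta$.

Changing one observation changes this number by at most $2h$. By coupling, its expectation under $P$ is at most $(2\varepsilon+2h\eta)n\le3\varepsilon n$. By McDiarmid's inequality, it exceeds $4\varepsilon n$ with probability at most $\exp(-\varepsilon^2n/(2h^2))$. For large $Q$, a union bound covers all families.

Now take the leftmost point of a fragment. If it and its $h-1$ successors in $S$ all lie in the inner box of $S^\circ$, they are the $h$ leftmost points of the parent. The point is then slow by Step 1. Otherwise it is within $h$ positions of the end of $S$, or of a point of $S$ outside the inner box. By (4), applied to the sets $S\setminus S^\circ$ and to the strips, these exceptions number at most

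$$hn\big(3/Q+\varphi(\theta)+C/\sqrt Q\big)\le\varepsilon n .$$

So each of the $2d$ sides has at most $5\varepsilon n$ fragments from fine runs. In total, the fragments hold at most $10dN\varepsilon n+\varepsilon n\le\delta n$ points. ∎

### A.3 Noise cannot sustain high scores

The essential feature of the next lemma is that $z$ does not depend on the scale.

**Lemma 5.** *For every $\delta\in(0,1)$ there are $z$ and $N_\delta$ with the following property. For all $N'\ge N\ge N_\delta$ there is $\theta>0$ such that, w.h.p., at most $3\delta n$ sample points satisfy all of the following at scale $N$:*

- *the point lies in a piece whose parent $V$ has at least $\delta N$ points;*
- *the top $D$ of the run has at most $N'$ points, and its side in the coordinate along which $V$ is cut is shorter than $\theta$;*
- *every node from $D$ down to $V$ has score greater than $z$.*

*Proof.* **Step 1: discard irregular nodes.** Call a node $V$ with at least $\delta N$ points *atypical* if $\operatorname{dev}(V)>\lambda|V|/\sqrt N$. By (4), the maximal atypical nodes hold at most $Cn/(\lambda\sqrt\delta)$ points. Fix $\lambda=\lambda(\delta)\ge1$ so that this is at most $\delta n$.

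Choose a grid with $\eta\le\delta/(4N')$. Call $D$ *clean for $j$* if $n\int_{D\times[-1,1]}|p-\bar p|\le1/2$ and its $j$-side lies in one grid interval.

At most $2\eta n$ disjoint nodes violate the first condition. So the tops with at most $N'$ points that violate it hold at most $\delta n/2$ points. A top with $j$-side shorter than $\theta$ that violates the second condition lies within $\theta$ of a grid hyperplane. For small $\theta$, such tops hold at most $\delta n/2$ points w.h.p.

Suppose the conclusion fails. Then more than $\delta n/(2d)$ of the remaining points lie in pieces cut from one side, say the left in coordinate $j$. Follow each run whose top is clean for $j$, for as long as its nodes have at least $\delta N$ points, are not atypical and have score above $z$. *Mark* the pieces cut from this side along the way. They hold more than $\delta n/(2d)$ points.

For a marked piece $A$, let the *slice* $S_A\supseteq A$ have the $j$-side of $A$ and the other sides of $D$. Put $v_A=nP(S_A)$. The slices of a run are adjacent, and their union $S$ is a box inside its slab.

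**Step 2: every marked piece has a large deviation.** We show that, if $z\ge18\lambda$ and $N$ is large in terms of $\delta$,

$$\operatorname{dev}(A)\ge\frac z{40}\sqrt{\delta\max(v_A,1)}.\tag{5}$$

Let $e(B)$ be $\operatorname{dev}(B)$ with $\bar P$ in place of $P$. Inside a clean top, the two differ by at most 1. So the parent $V$ of $A$ satisfies $e(V)\le2\lambda|V|/\sqrt N\le|V|/2$, and the same holds for $D$.

Inside $D$, the density $\bar p$ does not depend on $x_j$. The $\bar P$-integrals of $1$ and $R$ over $A$ are therefore the same fraction $\rho$ of those over $V$. With $a=n\bar P(A)$, we have $\rho\le2a/|V|$ and

$$\Big|\sum_{X_i\in A}(R_i-\bar R_V)\Big|\le e(A)+\rho\,e(V)\le e(A)+\frac{4\lambda a}{\sqrt N}.\tag{6}$$

Put $b=\max(a,|A|)$. By (3), $b\ge z^2/8$. If $e(A)\ge b/2$, then $e(A)\ge z\sqrt b/6$. Otherwise $b<2|A|\le2N$, and (3) and (6) give

$$e(A)\ge z\sqrt{|A|/2}-4\lambda a/\sqrt N\ge(z/2-6\lambda)\sqrt b\ge z\sqrt b/6 .$$

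In both cases, $\operatorname{dev}(A)\ge z\sqrt b/12$.

Since $|D|\le|V|+2N\le3|V|/\delta$, we also have $n\bar P(S_A)\le a\bar P(D)/\bar P(V)\le9a/\delta$. Hence $\max(v_A,1)\le10b/\delta$, which proves (5).

**Step 3: choose a dominant size of slice.** Discard the runs with $nP(S)>4N$. These satisfy $|S|\le\operatorname{dev}(S)$. By (4), the remaining slices satisfy

$$\sum v_A\ge\frac{\delta n}{2d}-\frac{Cn}{\sqrt N}\ge\frac{\delta n}{4d}.$$

Assign each slice to the least $m\in\{1,2,4,\dots\}$ with $v_A\le m$, so that $m<8N$. Let $K_m$ count class $m$. Choose the $m$ that maximizes $K_mm^{1/4}$, and put $K=K_m$. Then $K_{m'}\le K(m/m')^{1/4}$ for all $m'$. Summing $K_{m'}m'$ over $m'<8N$ gives

$$\frac nN\Big(\frac Nm\Big)^{1/4}\le\frac{CK}\delta.\tag{7}$$

We build a tree that has the $K$ marked pieces of class $m$ as leaves. Start from a tree with $O(n/N)$ leaves that include the boxes $S$. Cut each $S$ at the ends of its slices of class $m$. Then carve each piece out of its slice. There are three kinds of leaves, and we bound their weights at scale $m$.

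- The $O(n/N)$ leaves outside the boxes $S$ have weight $O\big((n/N)(N/m)^{1/4}\big)$, by concavity.
- The $O(K)$ leaves inside slices of class $m$ have weight $O(K)$.
- The other leaves are unions of slices, and there are at most $K+3n/N$ of them. Since $\log(e+\sum t_i)\le1+\sum\log(1+t_i)$, their weight exceeds their number by at most $\sum_{m'}K(m/m')^{1/4}\log(1+m'/m)=O(K)$.

By (7), the total weight is at most $CK/\delta$. Round this bound up to $\kappa n$, with $\kappa$ a power of two. Since $\delta n/(CN)\le K\le n$, only finitely many pairs $(m,\kappa)$ arise, and Lemma 2 holds w.h.p. for all of them.

Lemma 2 bounds the total deviation of the $K$ pieces by $CK\sqrt m/\delta$. By (5), it is at least $(z/40)K\sqrt{\delta m/2}$. This is a contradiction once $z>C\delta^{-3/2}$. ∎

### A.4 Low scores lead to cuts across long sides

Divide $[0,1]$ into $G$ equal *blocks*, with $G$ a power of two. For a coordinate $j$, let $\tau$ reflect $x_j$ about the midpoint of its block, leaving $R$ and the other coordinates unchanged. Independently *flag* each observation for $j$ with probability $\min(1,p\circ\tau/p)$. Flags are used only in the analysis.

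An observation is unflagged with probability at most $\|p-p\circ\tau\|_1$. This tends to zero as $G\to\infty$, because the grid average $\bar p$ is $\tau$-invariant. Flagged observations have the $\tau$-invariant sub-density $\min(p,p\circ\tau)$. So, given all other data, the half-blocks in which they lie are independent fair coins.

Call a node $V$ a *witness* for $(j,\beta)$, where $\beta$ is a block, if:

- its score is at most $z$ and its $j$-side contains $\beta$;
- at least $\zeta|V|$ of its points are flagged for $j$, have $x_j\in\beta$, and satisfy $|R_i-\bar R_V|\ge q$.

**Lemma 6.** *There are $\psi>0$ and $N_*$, depending only on $z,\zeta,q,k$, with the following property. For all $n$, $i$, $(j,\beta)$ and $L$, the probability that $X_i$ lies in witnesses $W_1\supset\dots\supset W_L$ with $N_*\le|W_{l+1}|\le\zeta|W_l|/2$ is at most $(1-\psi)^{L-1}$.*

*Proof.* Condition on everything except the coins of the flagged points in $\beta$. View nodes as sets of indices. Grow a restricted CART tree in which cuts along $j$ may not separate two points of $\beta$. Its available cuts, their scores and their tie-breaking order do not depend on the coins. So the restricted tree is fixed.

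No ancestor of a witness made a forbidden cut. Hence $\mathcal T$ and the restricted tree agree on the path to any witness.

On the restricted path of $i$, call a node a *candidate* if it has at least $N_*$ points, satisfies the second witness condition, and has no permitted cut of score above $z$. Let $V_1$ be the first candidate, and $V_{l+1}$ the first candidate with at most $\zeta|V_l|/2$ points. These nodes are fixed.

If the witnesses exist, then $V_l\supseteq W_l$ by induction. So $V_1,\dots,V_{L-1}$ are nodes of $\mathcal T$ whose actual score is at most $z$.

Let $F_l$ be the sum of $R_a-\bar R_{V_l}$ over the points $a$ of $V_l$ to the left of the midpoint of $\beta$. If $|F_l|>z\sqrt{|V_l|}\ge2k$, the cut at that midpoint is admissible, and its score exceeds $z$ by (3). The event in the statement therefore requires $|F_l|\le z\sqrt{|V_l|}$ for all $l<L$.

Reveal the coins from the innermost node outwards. Given those in $V_{l+1}$, the sum $F_l$ is a constant plus a sum of fair signs. At least $\zeta|V_l|/2$ of these signs have coefficients of absolute value at least $q/2$. By Lemma 3, each required inequality has conditional probability at most $1-\psi$. ∎

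### A.5 Proof of Theorem 1: Consistency of the greedy partition

Fix $\varepsilon\in(0,1)$ and $N_0$. Call a node with at least $N_0$ points *resolved* if all its sides have length at most $\varepsilon$, or if its empirical response variance is at most $\varepsilon$. Let $I$ be uniform on $\{1,\dots,n\}$. The main claim is

$$\mathbb P[X_I\text{ lies in no resolved node}]\to0.\tag{8}$$

Increasing $N_0$ only strengthens the claim. In a leaf, the centered partial sums vanish at all admissible positions, so all but $2k$ responses equal the mean. Thus, for $N_0\ge8k/\varepsilon$, every leaf with at least $N_0$ points is resolved.

Fix $\delta\in(0,1)$ and take $z$ from Lemma 5.

**Step 1: exceptional nodes.** Call a node with at least $N_0$ points *exceptional* if one of the following holds.

(a) Its heavy child has less than a fraction $\gamma$ of its volume.

(b) For some $j$, more than a fraction $\varepsilon/32$ of its points are unflagged.

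(c) For some $j$, its $j$-side is longer than $\varepsilon$, and more than a fraction $\varepsilon/32$ of its points lie in blocks not contained in that side.

Consider the maximal nodes of each type, separately for each $j$. They are disjoint. By (4), those of type (a) hold a fraction at most $2\varphi(\gamma)+C/\sqrt{N_0}$ of the sample. Those of type (b) hold at most $32/\varepsilon$ times the unflagged fraction. By (4) again, those of type (c) hold a fraction at most $(32/\varepsilon)\big(\varphi(2/(G\varepsilon))+C/\sqrt{N_0}\big)$.

Choose $\gamma$ small, and $G$ and $N_0$ large, so that $X_I$ lies in an exceptional node with probability at most $\delta+o(1)$. Set $q=\sqrt{\varepsilon/2}$ and $\zeta=\varepsilon/(16G)$, and increase $N_0$ beyond $N_*$.

Take a node with at least $N_0$ points and score at most $z$ that is neither resolved nor exceptional. Some $j$-side is longer than $\varepsilon$. Its variance exceeds $\varepsilon$, so at least a fraction $\varepsilon/8$ of its responses are at distance at least $q$ from their mean. At least a fraction $\varepsilon/16$ are also flagged and lie in blocks contained in the $j$-side. So the node is a witness for some $(j,\beta)$.

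**Step 2: at large scales, the cut coordinate is narrow.** Choose scales $N_1<N_1'<N_2<N_2'<\cdots$, independent of $n$, such that:

- $N_1\ge N_\delta$ and $\delta N_1\ge N_0$;
- Lemma 4 holds for $(N_l,\delta)$ with $N'=N_l'-2N_l$;
- $\delta N_{l+1}\ge2N_l'/\zeta$.

Let $E$ be the event that $X_I$ lies in no resolved and no exceptional node. Let $E_l\subseteq E$ be the event that, in addition, $X_I$ lies at scale $N_l$ in a piece whose parent has at least $\delta N_l$ points and whose run has a top with at most $N_l'$ points.

The nodes with fewer than $\delta N_l$ points on the heavy paths at this scale hold at most $\delta n$ points. Larger final leaves are resolved. Together with Lemma 4, this gives

$$\mathbb P[E\setminus E_l]\le2\delta+o(1).$$

If $E_l$ holds and the piece is cut along $j$, let $w_{l,j}$ be the length of the $j$-side of the top of its run. Otherwise let $w_{l,j}=0$.

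If $l<l'$ and both $E_l$ and $E_{l'}$ hold, the top at scale $N_l$ lies inside the piece at scale $N_{l'}$. Since (a) is excluded,

$$w_{l',j}=0\quad\text{or}\quad w_{l,j}\le(1-\gamma)\,w_{l',j}.$$

These conditions define a closed subset of the compact space $[0,1]^{\mathbb N\times d}$. Every element of this subset has finitely many nonzero entries, because for each $j$ the nonzero entries grow geometrically and are bounded by 1.

Given any subsequence of sample sizes, extract a further one along which $(w_{l,j})$ converges in law. Under the limit law, $\mathbb P[\max_jw_{l,j}>0]\le\delta$ for all $l$ beyond some $l_0$. By the portmanteau theorem, for such $l$ and every $\theta>0$,

$$\limsup\mathbb P\big[\max_jw_{l,j}\ge\theta\big]\le\delta .$$

**Step 3: many low scores.** Say that scale $l$ *succeeds* if $X_I$ lies in a node with score at most $z$ and size in $[\delta N_l,N_l']$. For $l\ge l_0$, Step 2 and Lemma 5 give

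$$\limsup\mathbb P[E\text{ holds and scale }l\text{ fails}]\le2\delta+\delta+3\delta=6\delta .$$

Choose $L$ with $dG(1-\psi)^{L-1}\le\delta$, and consider $2dGL$ scales beyond $l_0$. By Markov's inequality, the probability that $E$ holds and more than half of them fail is at most $12\delta+o(1)$.

If $E$ holds and at least half succeed, Step 1 gives $L$ witnesses for a common $(j,\beta)$, with the size ratios required by Lemma 6. This has probability at most $\delta$.

Along the extracted subsequence, the probability in (8) therefore has limit superior at most $14\delta$. The original subsequence and $\delta$ were arbitrary, so (8) follows.

**Step 4: part 1.** Take $N_0>N$. The maximal resolved nodes are nodes of $\mathcal T_N$, and there are at most $n/N_0$ of them. By (4) and (8), the set they leave uncovered has expected probability at most $C/\sqrt{N_0}+o(1)$. We approximate $r$ by zero there.

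On the nodes of small empirical variance, approximate $r$ by $\bar R_V$. Jensen's inequality and (4), applied also to the response $R^2$, bound the total squared error by $\varepsilon+C/\sqrt{N_0}$.

For the nodes with short sides, let $\tilde r$ be a continuous function on the cube, and approximate $r$ by a value of $\tilde r$ in the node. The total squared error is at most $2\|r-\tilde r\|^2+2\omega(\varepsilon)^2$, where $\omega$ is the modulus of continuity of $\tilde r$ for the maximum norm.

This approximation is constant on the leaves of $\mathcal T_N$, so its squared error bounds $\operatorname{gap}(\mathcal T_N)$. Let $n\to\infty$, then $N_0\to\infty$, then $\varepsilon\to0$, and finally $\tilde r\to r$ in $L_2(P)$.

**Step 5: part 2.** At most $n/M$ leaves of $\mathcal T_N$ have more than $M$ points. If $N\ge2M$, the others are light children of nodes with more than $N$ points. By Lemma 4, there are w.h.p. at most $\delta n$ of them once $N$ is large. Both $M$ and $\delta$ are arbitrary. ∎

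### A.6 Proof of Proposition 1: The audit is tight

The estimator can be written as

$$\widehat{\mathrm{GL}}=\frac1{n'}\sum_g\frac1{n_g-1}\sum_{a\ne b\in g}R_aR_b .$$

Condition on the tree and on the evaluation features. Changing one response changes the estimator by at most $4/n'$, so its conditional variance is $O(1/n')$. Its conditional mean is

$$\frac1{n'}\sum_g\Big(\sum_{a\in g}r(X_a)^2-n_gs_g^2\Big),$$

where $s_g^2$ is the unbiased sample variance of $r$ in $g$. For every constant $t$, we have $n_gs_g^2\le2\sum_{a\in g}(r(X_a)-t)^2$.

Each leaf of $\mathcal T_N$ is a union of consecutive leaves of $\mathcal T$. So every region lies in one leaf of $\mathcal T_N$, except for at most $\#\mathcal T_N$ pairs. Taking $t$ to be the mean of $r$ on that leaf gives

$$\mathbb E|\widehat{\mathrm{GL}}-\mathrm{GL}|\le2\,\mathbb E[\operatorname{gap}(\mathcal T_N)]+\frac{4\,\mathbb E[\#\mathcal T_N]}{n'}+O\big(1/\sqrt{n'}\big).$$

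Let $n\to\infty$ and then $N\to\infty$, using Theorem 1. The last assertion holds because each pair contributes at most $2/n'$ in absolute value. ∎

### A.7 Proof of Proposition 2: CART is consistent

Fix $\alpha\ge1$ and $\delta>0$, and let $\hat r_\alpha$ be the predictor pruned with penalty $\alpha$. Comparison with the root shows that it has at most $1+n/\alpha$ leaves. By Theorem 1, we can choose $N$ such that $\#\mathcal T_N\le n/\alpha^2$ with probability at least $1-\delta-o(1)$. On this event, optimality gives

$$\sum_i\big(R_i-\hat r_\alpha(X_i)\big)^2\le\sum_i\big(R_i-r_{\mathcal T_N}(X_i)\big)^2+n/\alpha .$$

Let $g$ be bounded by 1 and constant on the leaves of a tree. Then $\sum_i(g(X_i)^2-2g(X_i)R_i)$ differs from $n(\|g-r\|^2-\|r\|^2)$ by at most $2\sum_{\text{leaves}}\operatorname{dev}(B)$. Applying this and (4) to both predictors gives

$$\|\hat r_\alpha-r\|^2\le\operatorname{gap}(\mathcal T_N)+C/\sqrt\alpha .$$

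Hence $\limsup\mathbb E\|\hat r_\alpha-r\|^2\le C/\sqrt\alpha$. By Hoeffding's inequality, validation among at most $n$ bounded predictors adds $O(\sqrt{\log n/n'})$ to the best expected risk. Let $\alpha\to\infty$. ∎

### A.8 Proof of Proposition 3: Growing leaves hide grouping loss

Let $\rho_\ell$ equal $+1$ on the left half and $-1$ on the right half of each dyadic interval of length $2^{-\ell}$. For a subsequence $(n_t)$, define

$$a_\ell=\sum_t(n_t2^{-\ell})^{-1/10}\,\mathbf 1\{n_t2^{-\ell}\ge k_{n_t}/10\},\qquad g=\sum_{\ell\ge0}a_\ell\rho_\ell .$$

We have $\sum_\ell a_\ell\le C\sum_tk_{n_t}^{-1/10}$. Choose the subsequence so that this is at most $\sqrt\varepsilon/4$, and set

$$f^*(x)=\tfrac12+\tfrac14\rho_0(x_2)\rho_0(x_3)+g(x_1).$$

The score $1/2$ is calibrated, and $\mathrm{GL}\ge1/16$. Take $n=n_t$ and $k=k_{n_t}$, so that $k\to\infty$. Fix a test point $x$.

Boxes form a VC class. The maximal inequality with an envelope (van der Vaart, 1998, Lemma 19.38) therefore gives $\mathbb E\sup_{B\subseteq H}\operatorname{dev}(B)\le C\sqrt{nP(H)}$ for any fixed set $H$. Apply it to $H_s=\{x':|x_1'-x_1|\le2^sk/n\}$ for $s\ge0$, and sum Markov's inequality over $s$. With probability $1-O(k^{-1/10})$, for all $s$, every box inside $H_s$ has deviation at most $(2^sk)^{3/5}$. We work on this event.

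Let $V=J\times[0,1]^2$ be a node that contains $x$ and has at least $3k$ points, and put $v=nP(V)$. For large $k$, we have $v\ge2k$, and every box inside $V$ has deviation $O(v^{3/5})$.

**Cuts along $x_1$.** The middle fifth of $J$ contains a dyadic interval of length $2^{-\ell}$ with $v/20\le n2^{-\ell}\le v$. So $a_\ell\ge v^{-1/10}$. The cuts at its two ends and at its midpoint are admissible. The second difference of their centered sums has absolute value at least

$$na_\ell2^{-\ell}-O(v^{3/5})\ge v^{9/10}/40 .$$

By (3), one of these cuts has score at least $v^{2/5}/C$.

**Cuts along $x_2$ or $x_3$.** Both children have the same population mean as $V$. The centered sum $\Sigma$ is therefore $O(v^{3/5})$. Since also $|\Sigma|\le2|A|$, (3) bounds the score by $2\sqrt{|\Sigma|}=O(v^{3/10})$.

Thus $V$ is cut along $x_1$. By induction, the first node containing $x$ with fewer than $3k$ points has full sides in $x_2$ and $x_3$. It can be split at most once more. The product $\rho_0(x_2)\rho_0(x_3)$ then averages to zero on the leaf of $x$, so $|r_{\mathcal T}(x)|\le\|g\|_\infty$. Integrating over $x$ gives

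$$\mathbb E[\mathrm{GL}_{lb}(\mathcal T)]\le\varepsilon/16+o(1)\le\varepsilon\,\mathrm{GL}+o(1)$$

along the subsequence. ∎
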